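# Anonymous Distributed Random Walks with Memoryless Stopping in $\sqrt{\ell}\,n^{o(1)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that runs many random walks often needs only their counts: how many stopped at each node, and how often each edge was crossed. We ask how fast these counts can be sampled in the CONGEST model. We consider polynomially many independent walks on a simple undirected $n$-node network, with expected length at most $\ell\le \mathrm{poly}(n)$ from every node. Stopping is *memoryless*: each node stops a visiting walk with its own fixed probability. This covers PageRank walks and walks that search for a target set, but not walks of a prescribed length.

We sample the exact joint distribution of all the counts in $\sqrt{\ell}\,n^{o(1)}$ rounds with high probability, whatever the number of walks, their sources and the diameter. For large numbers of walks, earlier methods need time linear in $\ell$. The bound is optimal up to the factor $n^{o(1)}$, already at diameter 4. Anonymity is essential: if destinations must name their sources, $\Omega(\ell)$ rounds are necessary.

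## 1 Introduction

Random walks are a basic sampling tool in networks, and passing a token from node to node is a slow way to perform them. Das Sarma, Nanongkai, Pandurangan and Tetali [1] perform a walk of length $\ell$ in $\tilde O(\sqrt{\ell D})$ rounds, where $D$ is the diameter. They prepare short walks in parallel and stitch them together.

One of their subroutines, Send-More-Coupons, contains a second saving. Walks that need not be told apart can cross an edge as a single number, so any number of them can be advanced by $\ell$ steps in $\ell$ rounds.

The two savings appear incompatible. Stitching must remember which short walk ends where, and counting forgets exactly this. We ask whether one can have both: *can arbitrarily many anonymous walks be performed in time sublinear in their length?* For memoryless stopping the answer is yes, and we determine the optimal exponent.

### 1.1 Distributed Computing

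The network is a simple connected undirected graph with $n$ nodes and $m$ edges. Nodes have distinct $O(\log n)$-bit identifiers, private randomness and unbounded computational power, and they know $n$. In each synchronous round, $O(\log n)$ bits may cross each edge in each direction. The running time is the last round in which a message is sent or an output changes.

"With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. The notation $\tilde O$ hides powers of $\log n$.

### 1.2 Problems

Each node $v$ is given an integer $k_v\ge0$ and an $O(\log n)$-bit rational $\alpha_v\in[0,1]$. It is the source of $k_v$ walks, and all $k=\sum_v k_v$ walks are independent. Whenever a walk is at $v$, it stops with probability $\alpha_v$ and otherwise moves to a uniformly random neighbor.

The *length* of a walk is its number of visits to nodes. The nodes are given a number $\ell\ge2$ that bounds the expected length from every starting node. Both $k$ and $\ell$ are at most a known polynomial in $n$.

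**$k$ Random Walks, Nodes Output Counts ($k$-RW-count).** Each node $v$ outputs the number of walks that stop at $v$ and, for each neighbor, the total number of moves from $v$ to that neighbor. The outputs must have the correct *joint* distribution.

We compare this with $k$-RW-DoS from [1], in which every destination outputs the identifier of its source.

### 1.3 Motivation

Taking $\alpha_v=1/\ell$ everywhere gives the walks used to estimate PageRank, and the estimator reads only visit counts [3]. Taking $\alpha$ to be the indicator of a set gives walks that search for that set. The counts are then the traffic on each link and the number of requests that reach each target.

There is also a structural reason. The Random Walk Visits Lemma of [1] says that one walk of length $\ell=O(m^2)$ visits a node $y$ only $\tilde O(\deg(y)\sqrt\ell)$ times, which limits how many short walks must be prepared. Many walks can load an edge arbitrarily heavily. (The extension to $k$ walks stated in [1], $\tilde O(\deg(y)\sqrt{k\ell}+k)$, fails: $\ell$ walks on a cycle of $\sqrt\ell$ nodes average $\ell^{3/2}$ visits per node.) We show that the one-walk bound nevertheless controls the *unpredictable part* of the load, for every $k$.

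### 1.4 Our Results

**A fast algorithm.** Under the assumptions of Section 1.2, we solve $k$-RW-count exactly in $\sqrt\ell\,n^{o(1)}$ rounds w.h.p. (Theorem 3.6).

The nodes first predict how many walks will pass through them. They forward slightly fewer than that number at once, before the walks arrive, and so go into debt. After $O(\log n)$ repetitions, only $\tilde O(\sqrt\ell)$ moves per edge remain. These are made by stitching. The debts are pushed onto ever sparser sets of connectors, so that no stitched piece passes over an unpaid debt.

**Lower bounds.** The problem needs $\sqrt\ell$ rounds on a network of diameter 4 and size $\mathrm{poly}(\ell)$. With the same stopping rule, $k$-RW-DoS needs $\Omega(\ell)$ rounds (Theorem 4.1).

### 1.5 Related Work

For $k$ walks of fixed length, [1] states the bound $\tilde O(\min(\sqrt{k\ell D}+k,\,k+\ell))$, which is not sublinear once $kD\ge\ell$. Forwarding counts solves our problem in $O(\ell\log n)$ rounds, and the PageRank algorithms of [3] are also linear in $\ell$. Chebyshev acceleration [4] computes the *expected* counts in $\tilde O(\sqrt\ell)$ rounds. Our result says that an exact sample costs little more than its mean.

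The $\Omega(\sqrt{\ell D})$ bound of [2] concerns fixed-length walks on multigraphs whose edge multiplicities force the walk along a chosen path. It does not apply here.

Our algorithm draws on several earlier ideas.

- Instruction stacks are due to Diaconis and Fulton [5], and the least action principle is from [6]. Moore and Machta [7] and Friedrich and Levine [8] simulate growth models by guessing an outcome and then cancelling particles against holes. Guessing firing counts on a subset of the nodes appears in work on the ARRIVAL problem [9].
- Recursive stitching is used in massively parallel computation [10].
- Lemma 3.11 is a flow version of the Varopoulos–Carne displacement bound [11], proved by an entropy argument in the spirit of [12].
- We need to route messages in time almost linear in congestion plus path length, whereas the general scheme of [13] loses polynomial factors. Section 3.6 assembles a suitable routine from expander routing [14], the entropy analysis of cut-matching games [15, 16], and the flow method of Emdin, Guerraoui and Paramonov [17], which uses Sherman's regularizer [18].

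## 2 Algorithm for $k$-RW-count

As in [1], we may assume $\ell=O(m^2)$. This is automatic if $\sqrt\ell<n$. Otherwise the nodes have time to compute $m$, and if $m\le\sqrt\ell$ they solve the problem at one node in $O(m)$ rounds.

**Slots.** Let $T=\lceil\sqrt\ell+c_0\log n\rceil$ for a large constant $c_0$. Give each node $v$ a set of $T\deg(v)$ *slots*. A walk is represented by a token, which starts in any slot of its source and enters a uniformly random slot of each node it moves to.

Let $K$ be the substochastic transition matrix of a token on the slots, and let $\mathcal G=\sum_{s\ge0}K^s$. If stopping is ignored, the transition probability between slots of adjacent nodes $v,v'$ is $1/(T\deg(v)\deg(v'))$. This is symmetric, so the columns of $K$ sum to at most 1.

**Firing.** Give each slot $z$ an infinite stack of independent *instructions*. An instruction is "move to $z'$" with probability $K(z,z')$, and "stop" with the remaining probability. The *balance* $\sigma(z)$ is initially the number of tokens at $z$.

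To *fire* $z$ is to decrease $\sigma(z)$ by one and read its next instruction. If that is "move to $z'$", then $\sigma(z')$ increases by one. A firing is *legal* if $\sigma(z)>0$ beforehand. We also make *forced* firings, regardless of the balance. A slot with negative balance is *in debt*.

Let $u(z)$ be the number of firings of $z$ so far. Let $u^*$ be the value of $u$ obtained by running the tokens one after another until each stops. This run performs $k$ independent walks, so our goal is to reach $u=u^*$ and count the instructions read. We call $u^*-u$ the *slack*.

**A slower algorithm.** The row vector $\sigma\mathcal G$ is a natural prediction of the slack. If the slack is at most $M$ everywhere, the prediction turns out to be accurate to within
$$\mathrm{err}(M)=\lceil c_1\sqrt{M\log n}\,\rceil$$
for a constant $c_1$. Firing a little less than predicted therefore halves $M$. It takes one message per edge: the sender transmits a count and the receiver chooses the slots.

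Repeating this makes the slack polylogarithmic, and legal firings could then finish the job. Few moves remain, but a single token may still have to make $\ell$ of them in sequence.

**Faster algorithm.** Let $J=\lceil\log_4\ell\rceil$. Let $S_0$ be the set of all slots. For $1\le j\le J$, let $S_j$ keep each slot of $S_{j-1}$ independently with probability $1/4$. Put $S_{J+1}=\emptyset$. The slots of $S_j$ are the *connectors of level $j$*.

A *level-$j$ coupon* of $z\in S_j$ is a walk of a token from $z$, continued until it stops or moves into $S_j$. The coupon is *dead* in the first case and *live* in the second. A level-0 coupon is thus a single instruction. Each connector keeps an ordered stock of coupons for each of its levels.

Both ends of a live coupon know its name. An *exchange* at level $j$ sends one message, possibly empty, in each direction between the ends of every live level-$j$ coupon.

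If $\sigma=0$ outside $S_j$, we can fire $z\in S_j$ by *spending* its next level-$j$ coupon. This stands for a firing of $z$, followed by legal firings at the intermediate slots of the coupon.

Let $\Lambda=\Theta(\log^3n)$ be a power of two, and put
$$\Delta=\mathrm{err}(\Lambda),\qquad \theta_j=\Lambda/4-5j\Delta,\qquad \eta_j=2(J+1-j)\Lambda .$$
We take the constant in $\Lambda$ large. In particular, $\theta_J>\Delta$, and $\mathrm{err}(M)\le M/8$ for all $M\ge\Lambda$. Let $M_0\ge2\Lambda$ be a polynomially bounded power of two with $M_0\ge k\Lambda$.

**Algorithm 1: Count-Random-Walks**

*Phase 1: Fire in bulk.*

1. For $M=M_0,M_0/2,\dots,2\Lambda$: compute an integer vector $f$ within 1 of $\sigma\mathcal G$, and force each slot $z$ to fire $\max(f(z)-M/4,\,0)$ times.
2. Compute $f$ once more and record $\bar u=u+f$.

*Phase 2: Generate coupons, using fresh randomness.*

3. Choose the connectors. Each slot draws $\eta_0$ level-0 coupons.
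4. For $j=0,\dots,J-1$: each slot of $S_{j+1}$ launches $\eta_{j+1}$ *builders*. In each exchange, a builder takes the next level-$j$ coupon of its current slot and moves to its end, with ties broken by name. When it takes a dead coupon or arrives in $S_{j+1}$, it has built a level-$(j+1)$ coupon. It reports the outcome back along the coupons it took.

*Phase 3: Settle the debts.*

5. For $j=0,\dots,J$, firing by spending level-$j$ coupons:
   - (a) Force each $z\in S_{j+1}$ to fire until $u(z)\ge\bar u(z)-\theta_{j+1}$. This takes one exchange.
   - (b) In each further exchange, every $z\in S_j\setminus S_{j+1}$ with $\sigma(z)>0$ fires $\sigma(z)$ times. Continue until there is no such $z$.
   - (c) Check that $\sigma=0$ on $S_j\setminus S_{j+1}$.
6. For $j=J,\dots,1$: retrace the builder of each spent level-$j$ coupon, and mark the coupons it took as spent.
7. Check that every slot that was ever forced has fired again since its last forced firing. Each node outputs the counts of its Phase 1 instructions and its spent level-0 coupons.

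Each level of Steps 4–6 has a deadline of $O(\log^3n)$ exchanges, and each exchange has a deadline of $\sqrt\ell\,n^{o(1)}$ rounds. A node floods an *alarm* if a check fails, a stock runs out, a deadline is missed or a number does not fit in its message. An alarm starts the slow procedure of Section 3.1, which overwrites all outputs.

## 3 Analysis of Count-Random-Walks

We analyze the *ideal execution*. In it all messages arrive, there are no deadlines, and every stock is extended by infinitely many fresh coupons. It halts early only if a check fails. The real execution agrees with it until the first alarm.

We state five lemmas, deduce the theorem, and then prove the lemmas in turn.

**Lemma 3.1.** *The output has exactly the distribution required by $k$-RW-count.*

**Lemma 3.2.** *W.h.p., Phase 1 takes $\tilde O(\sqrt\ell)$ rounds and ends in the following state. At every slot, $|\bar u-u^*|\le\Delta$ and the slack lies in $[0,\Lambda]$. At every slot that has fired, the slack is at least $\Lambda/4$.*

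**Lemma 3.3.** *W.h.p., Phase 2 needs $O(\log^3n)$ exchanges per level and leaves at least $\Lambda$ of the original coupons in every stock.*

**Lemma 3.4.** *W.h.p., Phase 3 needs $O(\log^3n)$ exchanges per level, takes at most $\Lambda$ coupons from each stock, and passes every check.*

**Lemma 3.5.** *W.h.p., every exchange can be performed in $\sqrt\ell\,n^{o(1)}$ rounds.*

**Theorem 3.6.** *Consider $k$ walks with memoryless stopping on a simple connected undirected network, with expected length at most $\ell$ from every node, where $k,\ell\le\mathrm{poly}(n)$ and the nodes know $n$ and $\ell$. Count-Random-Walks solves $k$-RW-count exactly and, w.h.p., finishes in $\sqrt\ell\,n^{o(1)}$ rounds.*

*Proof.* Exactness is Lemma 3.1. By the other lemmas, w.h.p. there is no alarm, and the algorithm consists of Phase 1 and $O(\log^4n)$ exchanges. ∎

Ignoring alarms gives a fixed running time and total variation error $n^{-c}$.

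### 3.1 Correctness (Proof of Lemma 3.1)

Fix the connectors. The level-0 coupons are independent. Which coupon is taken next depends only on coupons taken earlier, so each builder sees a fresh walk. By the strong Markov property, the builders produce independent coupons of the next level, with the right distribution. These are also independent of the coupons left in stock. By induction, all coupons available to Phase 3 are independent and correctly distributed.

Now unroll the coupons spent in Step 5 one at a time, in a fixed order within each exchange. The ideal execution becomes a sequence of firings in which each slot is chosen from the past and each instruction is fresh. We may therefore regard its instructions as read from the stacks of Section 2.

**Claim 3.7.**

*(i) If $u\le u^*$, then legal firings preserve this inequality.*

*(ii) If $\sigma\le0$ everywhere, then $u\ge u^*$.*

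*(iii) If $\sigma=0$ everywhere, and the last firing of every slot that has fired was legal, then $u=u^*$.*

*Proof.* The balance after firing $u$ is $\sigma_u(z)=\sigma_0(z)-u(z)+\mathrm{In}_u(z)$. Here $\mathrm{In}_u(z)$ counts the instructions read that point to $z$, and it is nondecreasing in $u$.

Suppose that $\sigma_{u'}\le0$, $u\le u'$ and $u(z)=u'(z)$. Then $\sigma_u(z)\le0$, so $z$ cannot fire legally. Thus legal firings never go beyond such a $u'$. Taking $u'=u^*$ gives (i). Applying the same fact to the legal sequence that defines $u^*$ gives (ii).

For (iii), we have $u\ge u^*$ by (ii). Call the instructions read beyond $u^*$ *extra*. Since $\sigma_u=\sigma_{u^*}$, each slot owns as many extra instructions as there are extra instructions pointing to it. Summing over the slots shows that no extra instruction is a stop.

Suppose there is an extra instruction, and let the one read last point to $z$. Then $z$ owns an extra instruction, so its last firing was extra and took place earlier. That firing was legal and left $\sigma(z)\ge0$. Hence $z$ ends with positive balance, a contradiction. ∎

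Let $p$ be the required output distribution. Let $q(\omega)$ be the probability that the algorithm raises no alarm and outputs $\omega$. Without an alarm, the checks ensure the hypothesis of (iii), because all unforced firings are legal. The output is then that of $u^*$. Hence $q\le p$ pointwise.

On an alarm, one node gathers the input and computes $p$ and $q$. It samples from the distribution proportional to $p-q$ and distributes the result. The final output has distribution $q+(p-q)=p$. ∎

### 3.2 Analysis of Phase 1 (Proof of Lemma 3.2)

The next claim is the one-walk visits bound of [1], expressed in slots. We include a short proof.

**Claim 3.8.** *All entries of $\mathcal G$ are at most an absolute constant $\gamma$.*

*Proof.* Let $P$ be the transition matrix of the simple random walk on the nodes, without stopping. Fix a node $x$, put $\beta=1-1/(4\ell)$, and let $g(v)=\sum_s\beta^sP^s(x,v)/\deg(v)$. Then
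$$\sum_v\deg(v)g(v)=4\ell,\qquad \beta\sum_{v'\sim v}\bigl(g(v)-g(v')\bigr)\le \mathbf 1[v=x].$$
Summing the inequality over a superlevel set of $g$ shows that $g$ changes by at most $1/\beta\le2$ across an edge.

So $g\ge g(y)/2$ on the ball of radius $g(y)/4$ around any node $y$. This ball has total degree at least $\min(g(y)/4,\,2m)$. Therefore $g(y)=O(\sqrt\ell+\ell/m)=O(\sqrt\ell)$.

It follows that in its first $2\ell$ moves a token visits $y$ an expected $O(\deg(y)\sqrt\ell)$ times, and any given slot $O(1)$ times. From any start it survives these moves with probability at most $1/2$. Summing a geometric series proves the claim. ∎

In particular, a token returns to a slot with probability at most $1-1/\gamma$. So w.h.p. it visits no slot more than $\rho=O(\log n)$ times.

**Lemma 3.9 (Prediction Lemma).** *Fix $M\ge\log n$ and a stopping time of the firing sequence. W.h.p. the following implication holds at that time: if $0\le u^*-u\le M$ everywhere, then*
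$$|u^*-u-\sigma\mathcal G|\le\mathrm{err}(M)-1\quad\text{everywhere.}$$

*Proof.* As a thought experiment, continue from that time with legal firings chosen by a fixed rule. Halt when none is possible, or when some slot is about to make its $(M+1)$-st further firing.

Fix a slot $z_0$. Put $g(z)=\mathcal G(z,z_0)$ and $g(\text{stop})=0$, so that $Kg=g-\mathbf 1_{z_0}$. Consider
$$Y=u(z_0)+\sum_z\sigma(z)g(z).$$
A firing of $z$ with outcome $z'$ changes $Y$ by $g(z')-(Kg)(z)$. Thus $Y$ is a martingale whose increments have size at most $\gamma$.

The variances of one firing at each slot add up to
$$\sum_z\Bigl[(Kg^2)(z)-(Kg)(z)^2\Bigr]\le\|g\|_2^2-\|g-\mathbf 1_{z_0}\|_2^2=2g(z_0)-1\le2\gamma,$$
where we used the column sums of $K$. The total conditional variance is therefore at most $2\gamma M$. By Freedman's inequality [19], the total change in $Y$ exceeds $a$ in absolute value with probability at most $2\exp\bigl(-a^2/(4\gamma M+2\gamma a/3)\bigr)$.

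If $0\le u^*-u\le M$, then by Claim 3.7 the experiment ends at $u^*$ with zero balances, so $Y$ ends at $u^*(z_0)$. Take $a=\mathrm{err}(M)-1$ and a union bound over $z_0$. ∎

Initially $u^*\le k\rho\le M_0$ w.h.p. Suppose an iteration starts with slack in $[0,M]$. Then w.h.p. $f$ is within $M/8$ of the slack. A slot that fires is left with slack in $[M/8,3M/8]$. A slot that does not fire already has slack at most $3M/8$. Induction gives the claims about the slack, and one more use of Lemma 3.9 gives the claim about $\bar u$. All numbers involved are polynomially bounded.

It remains to compute $f$. Let $A$ be the adjacency matrix, let $H=\mathrm{diag}((1-\alpha_v)/\deg v)$, and let $\hat\sigma(v)$ be the total balance at $v$. For a slot $z$ of $v$ we have $(\sigma\mathcal G)(z)=\sigma(z)+a(v)/(T\deg v)$, where
$$a=\sum_{s\ge1}\hat\sigma(HA)^s=\hat\sigma H^{1/2}(I-Z)^{-1}H^{1/2}A,\qquad Z=H^{1/2}AH^{1/2}.$$

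The rows of $\sum_{s\ge0}(HA)^s$ sum to at most $\ell$. So the spectral radius of $HA$ is at most $\lambda=1-1/\ell$, and hence so is the norm of the symmetric matrix $Z$. In terms of the Chebyshev polynomials $C_i$,
$$(I-Z)^{-1}=\frac1{\sqrt{1-\lambda^2}}\Bigl(I+2\sum_{i\ge1}\tau^i\,C_i(Z/\lambda)\Bigr),\qquad \tau=\frac{1-\sqrt{1-\lambda^2}}{\lambda}=1-\Omega(\ell^{-1/2}).$$
Thus $O(\sqrt\ell\log n)$ terms suffice. The three-term recurrence produces each term in $O(1)$ rounds. It amplifies a rounding error by a factor of at most $i+1$ in $i$ steps, so $O(\log n)$ bits of precision are enough. Phase 1 does this $O(\log n)$ times. ∎

### 3.3 Analysis of Phase 2 (Proof of Lemma 3.3)

Let $N_j(z,z')$ be the expected number of firings of $z'$ in a level-$j$ coupon of $z$. Then
$$\sum_{z\in S_j}N_j(z,z')\le1\quad\text{for every slot }z'.\tag{1}$$
Indeed, ignoring stopping only increases the sum and makes the transition matrix symmetric. Reversing paths then turns the term for $z$ into the probability that a walk from $z'$ first meets $S_j$ at $z$.

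**Claim 3.10.** *W.h.p. the connectors have the following property. For every starting slot and every $j\le J$, a token w.h.p. visits $S_j$ only $O(\log^3n)$ times before it stops or moves into $S_{j+1}$.*

*Proof.* Draw the walk first and the connectors afterwards. We may assume that the walk visits no slot more than $\rho$ times. Put $t=4^{j+1}c\rho\log n$ for a large constant $c$.

Suppose $j<J$ and the walk makes $t$ moves. These moves enter at least $4^{j+1}c\log n$ distinct slots, so w.h.p. one of them is in $S_{j+1}$. If $j=J$, then $t\ge c\ell\log n$, and w.h.p. the walk stops within $t$ moves.

In both cases, the slots seen up to time $t$ w.h.p. include only $O(\rho\log n)$ members of $S_j$, and each is visited at most $\rho$ times. Markov's inequality over the choice of connectors, with a union bound over starting slots and levels, completes the proof. ∎

The claim bounds the number of exchanges that a builder needs.

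Now fix a level-$j$ stock. The builders take independent numbers of coupons from it, and w.h.p. each takes at most $\rho$. By (1), the expected total is at most $\eta_{j+1}\le2J\Lambda$. Apply Bernstein's inequality to these numbers truncated at $\rho$. Their total exceeds $\eta_{j+1}+\Lambda=\eta_j-\Lambda$ with probability $\exp(-\Omega(\Lambda/(J\rho)))$. This is small enough for a union bound over all stocks. ∎

### 3.4 Analysis of Phase 3 (Proof of Lemma 3.4)

Assume the conclusions of Lemma 3.2. Assume also the conclusion of Lemma 3.9, with $M=\Lambda$, after each Step 5(b).

A slot forced in Step 5(a) of level $j$ is left with slack at least $\theta_{j+1}-\Delta>0$. All other firings in Phase 3 are legal. By Claim 3.7(i), the slack stays in $[0,\Lambda]$. In particular, no slot takes more than $\Lambda$ coupons.

Consider the end of Step 5(b) at a level $j<J$, and let $h=\sigma\mathcal G$. Step 5(a) reduced the slack on $S_{j+1}$ to at most $\theta_{j+1}+\Delta$. So $h\le\theta_{j+1}+2\Delta$ on $S_{j+1}$.

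Outside $S_{j+1}$ we have $\sigma\le0$, so there $h=\sigma+hK\le hK$. Iterate this inequality, and use $K^s\to0$ and (1). For $z'\notin S_{j+1}$ we get
$$h(z')\le\sum_{z\in S_{j+1}}h(z)N_{j+1}(z,z')\le\theta_{j+1}+2\Delta .$$
By Lemma 3.9, the slack at $z'$ is therefore at most $\theta_{j+1}+3\Delta=\theta_j-2\Delta$.

Suppose $z'$ were in debt. Its most recent firing would then be a forced one, made in Phase 1 or at an earlier level. Its slack would still be at least $\theta_j-\Delta$, a contradiction. So Check 5(c) passes.

At level $J$, Step 5(b) ends with $\sigma\le0$ everywhere. Claim 3.7 gives $u=u^*$, and hence $\sigma=0$. Every forced firing left positive slack, so the check in Step 7 passes too.

Finally, follow the individual tokens in Step 5(b), using a fixed rule to decide which arriving tokens cancel a debt. Each token advances by one coupon per exchange until it stops, reaches $S_{j+1}$ or is cancelled. Its path is an initial part of a walk, and there are polynomially many tokens. Claim 3.10 therefore bounds the number of exchanges. Step 6 retraces Phase 2 and takes no longer. ∎

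### 3.5 Cost of an Exchange (Proof of Lemma 3.5)

A coupon may be a walk of length $\ell$, so we cannot send messages along it. We show that much shorter paths exist, and then that the nodes can find them. Call a family of pairs of nodes *$Q$-routable* if the pairs can be joined by paths of length at most $Q$ that together use each edge at most $Q$ times.

**Lemma 3.11 (Straightening Lemma).** *W.h.p., for each $j$, the pairs of ends of the live level-$j$ coupons made in Phase 2 are $\tilde O(\sqrt\ell)$-routable.*

*Proof.* By (1), the level-$j$ coupons together cross any edge at most $2T\eta_j=\tilde O(\sqrt\ell)$ times in expectation. For $j=0$ they are single edges, and a Chernoff bound finishes the proof. It also shows that Step 3 can announce them directly.

Let $j\ge1$, and let $\kappa_v$ be the fraction of the slots of $v$ that lie in $S_j$. W.h.p., $\kappa_v\le1/2$ for every $v$. Fix such connectors, and consider one coupon starting at a node $x$.

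Let $\mathcal E_y$ be the event that the coupon is live and its final move leaves the node $y$. Put $p=\Pr[\mathcal E_y]$. By a union bound, we may ignore all $y$ with $p<n^{-c}$ for a large constant $c$. Define
$$a(v)=\frac{\mathbb E[\text{number of moves out of }v]}{\deg v},\qquad b(v)=(1-\kappa_v)\Pr\nolimits_v[\mathcal E_y],$$
where $\Pr_v$ refers to the same process started at $v$. Given $\mathcal E_y$, the expected number of non-final moves from $v$ to a neighbor $v'$ is
$$F(v,v')=a(v)b(v')/p .$$

Let $U$ be the component of $x$ in the subgraph induced by the nodes with $\alpha_v<1$. It contains $y$, both $a$ and $b$ are positive on it, and $F$ vanishes on edges not inside it. Put $\psi=\ln(a/b)$ on $U$.

The net flow $I(v,v')=F(v,v')-F(v',v)$ is a unit flow from $x$ to $y$, or zero if $x=y$. Since
$$\ln\frac{F(v,v')}{F(v',v)}=\psi(v)-\psi(v'),$$
it runs in the direction of decreasing $\psi$ and is acyclic. Decomposing it gives a random simple path from $x$ to $y$ that contains each edge $e$ with probability $|I(e)|$.

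For $s,t>0$ we have $(s-t)^2\le\frac12(s+t)(s-t)\ln(s/t)$. By Cauchy–Schwarz, with sums over the edges $e=vv'$ inside $U$,
$$\Bigl(\sum_e|I(e)|\Bigr)^2\le\frac12\sum_e\bigl(F(v,v')+F(v',v)\bigr)\cdot\sum_eI(v,v')\bigl(\psi(v)-\psi(v')\bigr).$$

The first sum on the right is at most the expected length of the coupon given $\mathcal E_y$. This is $O(\ell\log n)$, because lengths have exponential tails at scale $\ell$ and $p\ge n^{-c}$.

The second sum equals $\psi(x)-\psi(y)$ by flow conservation. This is $O(\log n)$, because
$$a(x)\le\ell,\qquad b(x)\ge p/2,\qquad a(y)\ge p/n,\qquad b(y)\le1 .$$

So the random path has expected length $O(\sqrt\ell\log n)$. Condition it on having at most twice its expected length, and append the final move of the coupon. Averaged over $y$, the result uses each edge at most twice as often in expectation as the coupon does. Choose these paths independently for all the coupons and apply a Chernoff bound. ∎

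**Lemma 3.12 (Routing Lemma).** *Suppose that polynomially many pairs of terminals are placed on the nodes, and that each terminal knows the name of its pair. If the pairs are $Q$-routable for a known $Q\le\mathrm{poly}(n)$, then w.h.p. all pairs can exchange $O(\log n)$-bit messages in $Q\,n^{o(1)}$ rounds.*

Lemma 3.5 follows from these two lemmas. Messages carry the name of their coupon, so a routing failure can only appear as a missing message, which raises an alarm.

### 3.6 Proof of the Routing Lemma (cf. Lemma 3.12)

We use three known results.

1. With random initial delays, packets on routes of length at most $d$ and congestion at most $C$ are delivered in $\tilde O(C+d)$ rounds w.h.p. [20].
2. In $\mathrm{poly}(1/\epsilon)\,n^{o(1)}$ rounds, a network can delete at most an $\epsilon$ fraction of its edges so that each remaining component is a single node or has conductance at least $\mathrm{poly}(\epsilon)\,n^{-o(1)}$ [14, Theorem 1.1]. We call these components *clusters*.
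3. In a network of conductance $\phi$, suppose each node $v$ is the source and the destination of $O(L)\deg(v)$ messages. Then all are delivered in $O(L)\,\mathrm{poly}(1/\phi)\,n^{o(1)}$ rounds [14, Theorem 1.2].

The next claim is essentially Lemma 3.3 and Section 3.5 of [17]. We need sinks of capacity one, so we give a proof.

**Claim 3.13.** *Suppose that the terminals are colored red and blue, and that some $\nu$ disjoint red–blue pairs are $Q$-routable. The nodes can compute a random red–blue matching of expected size at least $\nu/4$, with connecting routes of length at most $4Q$. W.h.p. this takes $\tilde O(Q)$ rounds and the routes have congestion $O(Q\log n)$.*

*Proof.* Assume $\nu\ge1$. Form the following arcs.

- Each edge gives two opposite arcs, of capacity $Q$ and cost $1/(4Q)$.
- Each red terminal gives an arc entering its node from outside, of capacity 1 and cost $-1$.
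- Each blue terminal gives an arc leaving its node to the outside, of capacity 1 and cost 0.

Let $c$ be the cost vector. For arc values $x$, let $(Bx)_v$ be inflow minus outflow at $v$. Put
$$\Phi(x)=c^{\top}x+\|Bx\|_1=\max_{\varphi\in[-1,1]^V}L(x,\varphi),\qquad L(x,\varphi)=c^{\top}x+\varphi^{\top}Bx .$$
The promised paths give a vector $x^*$ with $\Phi(x^*)\le-3\nu/4$ and $\|x^*\|_1\le(Q+2)\nu$.

*Finding $\bar x$ with $\Phi(\bar x)\le-\nu/2$.* Restrict each $x_e$ to lie between a small $\varepsilon=n^{-O(1)}$ and its capacity. For $\zeta=(x,\varphi)$ define
$$g(\zeta)=(c+B^{\top}\varphi,\,-Bx),\qquad r(\zeta)=\sum_ex_e\Bigl(16\ln\frac{x_e}{\varepsilon}+\frac12\sum_{v\in e}\varphi_v^2\Bigr)\ge0 .$$
The function $r$ is convex, because $x\ln x+x\varphi^2/2$ is jointly convex for $x>0$ and $|\varphi|\le1$.

At step $t$ we seek a point $\zeta_t$ that minimizes $r(\cdot)+\sum_{s\le t}\langle g(\zeta_s),\cdot\rangle$ to within $\varepsilon$. Note that the sum includes $\zeta_t$ itself. By convexity, an exact solution is given by the coordinatewise conditions
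$$\ln x_e=\mathrm{clip}\Bigl(\beta_e-\frac{(B^{\top}\varphi)_e+\frac12\sum_{v\in e}\varphi_v^2}{16}\Bigr),\qquad \varphi_v=\mathrm{clip}\Bigl(\frac{\beta_v+(Bx)_v}{\sum_{e\ni v}x_e}\Bigr).$$
Here clip projects onto the allowed interval, and the numbers $\beta$ are known locally from earlier steps.

In the maximum norm, the first map is $\frac14$-Lipschitz from $\varphi$ to $\ln x$. The second is 2-Lipschitz from $\ln x$ to $\varphi$: where it is not clipped, its derivative in $\ln x_e$, for $e\ni v$, is $x_e(B_{ve}-\varphi_v)/\sum_{e'\ni v}x_{e'}$. So their composition is a contraction.

One iteration only requires neighbors to exchange rounded values of $\varphi$. All quantities and Lipschitz constants are polynomially bounded. Hence $O(\log n)$ iterations with $O(\log n)$-bit numbers give a suitable $\zeta_t$.

Let $\mu_t$ be the minimum value at step $t$. Then $\mu_0\ge0$ and $\mu_t\ge\mu_{t-1}+\langle g(\zeta_t),\zeta_t\rangle-\varepsilon$. So the averages $\bar x,\bar\varphi$ of the first $t$ points satisfy, for every allowed $\zeta'=(x',\varphi')$,
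$$L(\bar x,\varphi')-L(x',\bar\varphi)=\frac1t\sum_{s\le t}\langle g(\zeta_s),\zeta_s-\zeta'\rangle\le\frac{r(\zeta')}t+\varepsilon .$$
Take $x'=\max(x^*,\varepsilon)$ and $\varphi'=\mathrm{sign}(B\bar x)$. Then $r(\zeta')=O(Q\nu\log n)$, so $t=O(Q\log n)$ steps give $\Phi(\bar x)\le-\nu/2$.

*Rounding.* Each red terminal releases a packet with probability equal to the value of its arc. A packet at $v$ takes an outgoing arc $e$ with probability $\bar x_e/\max(\text{inflow}_v,\text{outflow}_v)$, and is otherwise lost. It is discarded if it tries to cross more than $4Q$ edges.

By induction on time, each arc $e$ is used at most $\bar x_e$ times in expectation. So in expectation at most $\|B\bar x\|_1$ packets are lost, and at most $\sum\bar x_e/(4Q)$ are discarded, the sum being over the arcs that come from edges. At least $-\Phi(\bar x)\ge\nu/2$ packets are therefore expected to reach blue terminals.

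Each blue terminal that receives a packet keeps one. If it expects $\mu\le1$ packets, then by independence it receives one with probability at least $1-e^{-\mu}\ge\mu/2$. This gives the matching. A Chernoff bound gives the congestion, and result 1 gives the running time. ∎

We now prove the lemma. The routing proceeds in epochs. Consider an epoch that begins with $N$ unserved pairs. It grows a virtual graph $W$ on their $2N$ terminals, initially without edges, in $R=O(\log n)$ iterations. Each iteration has three steps.

- **Decompose.** Split $W$ into clusters by result 2, with $\epsilon=1/(64R^2)$.
- **Serve.** Serve every pair that lies inside one cluster. A cluster has diameter $n^{o(1)}$, so it can number its members and share an $O(\log n)$-wise independent hash function from pair names to these numbers. Each terminal sends its message and its number to the hash of its pair's name. Partners meet there, and their messages are forwarded. The loads are $O(\log n)$ w.h.p., so result 3 applies.
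- **Match.** Each cluster picks a random color. Add the matching of Claim 3.13 to $W$. All its edges join different clusters.

The edges of $W$ have routes of length at most $4Q$ and total congestion $\tilde O(Q)$. So a round of $W$ costs $\tilde O(Q)$ rounds of the network, and an epoch costs $Q\,n^{o(1)}$.

For the analysis, put a pebble on each terminal. Process the matchings in order, and swap the pebbles across each matching edge with probability $1/2$. Let $p_a$ be the distribution of the origin of the pebble now at terminal $a$. Let $\Psi$ be the sum of the entropies of the $p_a$. A matching edge replaces two of these distributions by their average. Hence $\Psi$ never decreases, and it is at most $2N\ln(2N)$.

Suppose that in some iteration at least $N/2$ pairs are split between clusters. Each such pair receives two different colors with probability $1/2$. So the new matching has expected size at least $N/16$.

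Let $\xi_a$ be the mass that $p_a$ puts outside the cluster of $a$. Each earlier matching edge moves one pebble in expectation. The graph $W$ has at most $RN$ edges, and each occurs in at most $R$ matchings. Therefore
$$\sum_a\xi_a\le\epsilon R^2N=N/64 .$$

For a new edge $ab$, the total variation distance $d$ between $p_a$ and $p_b$ is at least $1-\xi_a-\xi_b$. By Pinsker's inequality, averaging them raises $\Psi$ by at least $d^2\ge1-2\xi_a-2\xi_b$. So this iteration raises $\Psi$ by at least $N/16-N/32=N/32$ in expectation.

The expected number of such iterations is therefore $O(\log n)$. For $R$ large enough, with probability at least $1/2$ some iteration splits fewer than $N/2$ pairs and serves the rest. The unserved pairs remain $Q$-routable, so $O(\log n)$ epochs suffice w.h.p. ∎

## 4 Lower Bounds

**Theorem 4.1.** *Let $\ell$ be a sufficiently large square, and let $\alpha_v=1/\ell$ for all $v$. Consider algorithms, possibly with shared randomness, whose output after $R$ rounds is within total variation distance $1/4$ of the correct one.*

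*(a) $k$-RW-count requires $R\ge\sqrt\ell$ on a network of diameter 4 with $\ell^{O(1)}$ nodes, with $k\le\ell^2$.*

*(b) $k$-RW-DoS requires $R=\Omega(\ell)$ on a tree of diameter 3, with $k=\ell$.*

*Proof.* (a) The network follows the familiar pattern of long paths joined by a narrow highway, as in [2]. Put $L=\sqrt\ell$ and take $L^3$ lanes. A lane consists of groups $0,\dots,L$ of $L^7$ nodes each, and consecutive groups are completely joined. For each $i$, a hub is adjacent to group $i$ of every lane. A center is adjacent to the $L+1$ hubs.

Choose a uniformly random set of lanes, and start $L$ walks in group 0 of each. The walks make at most $L^6$ moves in expectation, so with probability $1-o(1)$ none enters a hub.

Within a lane, the group index performs a reflecting simple random walk. So each walk reaches group $L$ with constant probability. With probability $1-o(1)$, the correct counts in the last groups therefore reveal the chosen set.

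Without the center, the first and last groups are at distance $L$. If $R<L$, the outputs of the last groups are thus determined by the random bits and the messages sent by the center. These messages have $O(L^2\log L)$ bits in total. They identify a uniformly random $L^3$-bit string with probability $o(1)$, a contradiction.

(b) Join the centers of two stars with $\ell$ leaves each, and start one walk at every left leaf. Draw the identifiers of these leaves at random from a set of size $\ell^3$.

From a center, a walk crosses the middle edge before stopping with probability $1/3+o(1)$. So it crosses exactly once with probability $2/9+o(1)$. With probability $1-o(1)$, at least $\ell/5$ walks stop on the right.

Fix the random bits and the messages that cross the middle edge. The right side then outputs a fixed list. If this list has at least $\ell/5$ distinct identifiers, they all belong to left leaves with probability at most $\ell^{-2\ell/5}$. There are $2^{O(R\log\ell)}$ message sequences, so $R=\Omega(\ell)$. ∎

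## 5 Concluding Remarks

For memoryless stopping, sampling the joint counts of polynomially many walks has worst-case round complexity $\sqrt\ell$, up to a factor $n^{o(1)}$. This factor comes only from expander decomposition and routing. It would be interesting to make it polylogarithmic.

Our method does not handle walks of exactly $\ell$ steps. Two such walks at the same node are interchangeable only if they have the same age, so firings made at different times cannot be merged. Can their counts be sampled in $\ell^{1-\Omega(1)}n^{o(1)}$ rounds for every $k$?

## References

1. A. Das Sarma, D. Nanongkai, G. Pandurangan, P. Tetali. Distributed random walks. *J. ACM*, 2013. arXiv:1302.4544.
2. D. Nanongkai, A. Das Sarma, G. Pandurangan. A tight unconditional lower bound on distributed random walk computation. *PODC*, 2011.
3. A. Das Sarma, A. R. Molla, G. Pandurangan, E. Upfal. Fast distributed PageRank computation. *Theoret. Comput. Sci.*, 2015.
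4. S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
5. P. Diaconis, W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 1991.
6. A. Fey, L. Levine, Y. Peres. Growth rates and explosions in sandpiles. *J. Stat. Phys.*, 2010.
7. C. Moore, J. Machta. Internal diffusion-limited aggregation: parallel algorithms and complexity. *J. Stat. Phys.*, 2000.
8. T. Friedrich, L. Levine. Fast simulation of large-scale growth models. *Random Structures Algorithms*, 2013.
9. B. Gärtner, S. Haslebacher, H. Hoang. A subexponential algorithm for ARRIVAL. *ICALP*, 2021.
10. J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. *STOC*, 2020.
11. T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
12. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
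13. B. Haeupler, H. Räcke, M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *STOC*, 2022.
14. Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. *FOCS*, 2020. arXiv:2007.14898.
15. R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
16. B. Haeupler, J. Hübotter, M. Ghaffari. A cut-matching game for constant-hop expanders. arXiv:2211.11726.
17. G. Emdin, R. Guerraoui, A. Paramonov. Universally optimal CONGEST broadcast. arXiv:2612.30928.
18. J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
19. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
20. F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
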